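# Worst-Case Accuracy of Variational Bayesian Approximation for Gaussian Location Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational stochastic complexity of a Gaussian mixture exceeds the Bayesian one by the Kullback information $\Delta$ from the variational posterior to the true posterior. Existing evaluations of its $\log n$ coefficient assume that the model contains the true distribution.

In this paper, we drop that assumption and study the largest possible coefficient. The model has $K\ge2$ components with unit covariance in $R^M$ and conjugate priors, and it is fixed as $n\to\infty$. For independent samples from a density with finite second moment, the worst coefficient is exactly $(K-1)(\min\{\phi_0,\frac{M+1}2\}-\frac M4)$ when the Dirichlet hyperparameter satisfies $\phi_0\ge\frac{2M+1}4$. For arbitrary data and $K=2$, it is exactly $M$. For all hyperparameters and $M\ge2K-2$, the worst coefficients for independent, bounded and arbitrary data are $\frac14(K-1)M$, $\frac12(K-1)M$ and $(K-1)M$ respectively, up to terms $O(K^2)$ that are bounded in $M$.

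**Keywords:** Gaussian mixture model, variational Bayesian learning, stochastic complexity, misspecification, lower bounds

## 1. Introduction

Gaussian mixtures are standard models for clustering and density estimation. Their Bayesian posterior is a sum over all labelings of the data, so it is often replaced by the variational Bayesian approximation (Attias, 1999). The error $\Delta$ of this approximation is the difference between the variational and Bayesian stochastic complexities.

Watanabe and Watanabe (2006) bounded the variational stochastic complexity when the true distribution is a mixture of $K_0\le K$ components. For the uniform Dirichlet prior, they compared their bound with a Bayesian bound and found a difference of $\frac{K-K_0}2\log n$. Since this does not involve the input dimension $M$, they concluded that the approximation is accurate.

Later work has sharpened this theory. Wang and Yang (2024) obtained matching bounds on the variational stochastic complexity, and Pham et al. (2026) obtained limit laws. Both assume a compact parameter space and a true distribution inside the model.

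Less is known outside the model. Nagayasu and Watanabe (2020) expanded the Bayesian stochastic complexity when there are finitely many best approximations to the truth. For spin systems with a quadratic interaction $J$, Eldan (2020) bounded the mean-field error by $3\,\mathrm{rank}(J)\log(1+Cn\|J\|)$. Bounds of this type depend on the size of the interaction and do not identify the leading constant.

In this paper, we ask how far the accuracy statement of Watanabe and Watanabe can be extended. We obtain three results for mixtures with unit covariance and conjugate priors.

1. For independent samples from a density with finite second moment, we determine the worst coefficient of $\log n$ for all $K$ and $M$, provided $\phi_0\ge(2M+1)/4$.
2. For arbitrary data and $K=2$, the worst error is $(M+o(1))\log n$. This is nearly the whole penalty $(M+\frac12)\log n$ of the Bayesian information criterion (BIC).
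3. For fixed $K$ and any hyperparameters, the worst coefficients for independent, bounded and arbitrary data, divided by $(K-1)M$, tend to $1/4$, $1/2$ and $1$ as $M\to\infty$.

In particular, no choice of hyperparameters keeps the error independent of the dimension. A single Gaussian with slightly too large a variance is already a counterexample.

Sections 2, 3 and 4 fix the model and the two learning methods. Section 5 states the theorems, and Section 6 derives them from lemmas proved in the Appendix. Sections 7 and 8 contain the discussion and the conclusion.

## 2. Gaussian Mixture Models

Let $g(x|\mu)$ be the density of $N(\mu,I)$ on $R^M$. We consider
$$p(x|\theta)=\sum_{k=1}^Ka_kg(x|\mu_k),\qquad\theta=\{a_k,\mu_k\}_{k=1}^K,$$
where $K\ge2$, $a_k\ge0$ and $\sum_ka_k=1$. A parameter is *proper* if its weights are positive and its means are distinct. We write
$$D=(K-1)(M+1),\qquad\lambda_{\rm BIC}=\frac{KM+K-1}2.$$

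We will use the following standard fact. If the $\mu_k$ are distinct, the $f_k$ are polynomials, and $\sum_kf_k(x)g(x|\mu_k)$ vanishes on a set of positive Lebesgue measure, then every $f_k$ is zero. We refer to this as *linear independence*.

## 3. Bayesian Learning

We place the origin at the prior mean and use the conjugate prior
$$\varphi(\theta)\propto\prod_{k=1}^Ka_k^{\phi_0-1}e^{-\xi_0|\mu_k|^2/2},\qquad\phi_0,\xi_0>0.$$
For data $X^n=(x_1,\dots,x_n)$, the Bayesian stochastic complexity is
$$F=-\log\int\prod_ip(x_i|\theta)\,\varphi(\theta)d\theta.$$

A labeling $y\in\{1,\dots,K\}^n$ assigns a component to each datum. The joint posterior is $P(y)r_y(\theta)$, where $P$ is the posterior of the labeling and $r_y$ is the posterior of $\theta$ given $y$. We also set
$$\Lambda(\theta)=\sum_i\log p(x_i|\theta)-\frac{\xi_0}2\sum_k|\mu_k|^2,$$
$$\Theta_n=\Big\{\theta:\min_ka_k\ge\frac{\phi_0}{n+K\phi_0}\Big\},\qquad\Lambda^*=\max_{\Theta_n}\Lambda.$$

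Throughout, $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants independent of $n$, which may change from line to line.

## 4. Variational Bayesian Learning

### 4.1 The Approximation Error

Variational Bayesian learning approximates the joint posterior by a product $Q(y)r(\theta)$. Its error and its stochastic complexity are
$$\Delta=\min_{Q,r}\mathrm{KL}\big(Q(y)r(\theta)\,\|\,P(y)r_y(\theta)\big),\qquad\overline F=F+\Delta.$$
For fixed $r$, the optimal $Q$ is
$$Q_r(y)\propto\exp\int r(\theta)\sum_i\log\{a_{y_i}g(x_i|\mu_{y_i})\}\,d\theta.$$

**Lemma 1** *For every $r$, we have $\sum_yP(y)e^{-\mathrm{KL}(r\|r_y)}\le e^{-\Delta}$. For every $y$, we have $P(y)\le e^{-\Delta}Q_{r_y}(y)$.*

### 4.2 Known Bounds on the Variational Stochastic Complexity

Put $\bar\phi=\min\{\phi_0,(M+1)/2\}$.

**Proposition 2 (Watanabe and Watanabe, 2006)** *For every data set there is $\bar\theta\in\Theta_n$ such that*
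$$\overline F\ge\lambda_{\rm BIC}\log n+\Big(\frac{M+1}2-\phi_0\Big)\sum_k\log\bar a_k-\Lambda(\bar\theta)-C.\tag{1}$$
*If $p_*$ is a fixed mixture with $K_0\le K$ components, then for Lebesgue-almost every data set,*
$$\overline F\le-\sum_i\log p_*(x_i)+\Big\{\frac{K_0(M+1)-1}2+(K-K_0)\bar\phi\Big\}\log n+C.\tag{2}$$
*The constants do not depend on the data.*

Inequality (1) combines their Lemmas 2, 5 and 6, whose proofs are deterministic. Inequality (2) is the upper bound of their Theorem 3. Since some $\bar a_k$ is at least $1/K$, eq.(1) implies
$$\overline F\ge\Big\{\frac M2+(K-1)\bar\phi\Big\}\log n-\sup_\theta\sum_i\log p(x_i|\theta)-C.\tag{3}$$

## 5. Main Results

We consider three conditions on the data.

(i) The data are drawn independently from a fixed density $p_0$ with finite second moment.

(ii) The data satisfy $|x_i|\le R$ for a fixed $R$.

(iii) The data are arbitrary.

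All statements hold for every $\phi_0,\xi_0>0$ unless a restriction is given.

**Theorem 3 (Independent Data)**

*(a) Under condition (i),*
$$\Delta\le(K-1)\max\Big\{\bar\phi-\frac M4,\ \frac{M+1}4\Big\}\log n+O_p(\log\log n).$$

*(b) If $p_0$ is uniform on $[-\sqrt3,\sqrt3]^M$, then $\Delta\ge(K-1)(\bar\phi-\frac M4)\log n-O_p(1)$.*

*(c) If $K\le M+1$ and $p_0=N(0,(1+\delta)I)$ with $0<\delta<\delta_0(K,M)$, then*
$$\Delta\ge\tfrac14(K-1)\big(M-\tfrac K2\big)\log n-O_p(1).$$

**Theorem 4 (Bounded Data)**

*(a) Under condition (ii), $\Delta\le\frac D2\log n+C$, where $C$ depends on the data only through $R$.*

*(b) If $K\le M+1$, then for some $R$ and all large $n$ there are data satisfying (ii) with*
$$\Delta\ge\tfrac12(K-1)\big(M-\tfrac K2\big)\log n-C.$$

**Theorem 5 (Arbitrary Data)**

*(a) For every data set, with $C$ independent of the data,*
$$\Delta\le(D-1)\log n+2\log\log n+C.$$

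*(b) For every $\epsilon>0$ and all large $n$, there are data with*
$$\Delta\ge(1-\epsilon)\lfloor K/2\rfloor M\log n-C.$$

*(c) If $M\ge2K-2$, then for all large $n$ there are data with*
$$\Delta\ge(K-1)\big(M+1-\tfrac{3K}2\big)\log n-C.$$

*The data in (b) and (c) satisfy $|x_i|\le C\sqrt n$.*

Let $\gamma_{\rm iid}$ be the infimum of those $\gamma$ for which $\Delta\le\gamma\log n+o_p(\log n)$ for every $p_0$ in (i). Let $\gamma_{\rm all}=\limsup_n\sup_{X^n}\Delta/\log n$. Define $\gamma_{\rm bdd}$ in the same way under (ii), followed by a supremum over $R$. The theorems give the following.

**Corollary 6** *If $\phi_0\ge(2M+1)/4$, then $\gamma_{\rm iid}=(K-1)(\bar\phi-M/4)$. If $K=2$, then $\gamma_{\rm all}=M$. If $M\ge2K-2$, then*
$$\gamma_{\rm iid}=\tfrac14(K-1)M+O(K^2),\qquad\gamma_{\rm bdd}=\tfrac12(K-1)M+O(K^2),$$
$$\gamma_{\rm all}=(K-1)M+O(K^2),$$
*with absolute implied constants.*

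## 6. Proofs of the Theorems

### 6.1 Posterior Given the Labeling

For a labeling $y$, let $n_k$ be the size of class $k$, and put $N_k=n_k+\xi_0$ and $\bar\mu_k=N_k^{-1}\sum_{y_i=k}x_i$. Then $r_y$ is the product of the Dirichlet distribution with parameters $n_k+\phi_0$ and the normal distributions $N(\bar\mu_k,I/N_k)$. Moreover,
$$\log P(y)=\text{const}+\sum_k\Big\{\frac{N_k|\bar\mu_k|^2}2-\frac M2\log N_k+\log\Gamma(n_k+\phi_0)\Big\}.\tag{4}$$

The distribution $Q_{r_y}$ belongs to the $D$-parameter family
$$Q_{\alpha,\beta}(y')=\prod_i\frac{\exp(\alpha_{y'_i}+\beta_{y'_i}\cdot x_i)}{\sum_k\exp(\alpha_k+\beta_k\cdot x_i)},\qquad\alpha_K=0,\quad\beta_K=0,$$
with $\beta_k=\bar\mu_k-\bar\mu_K$. Let $\|\beta\|$ denote the largest absolute coordinate of $\beta$.

The *cell* of $y$ records the first index $k^*$ of a largest class and, for each $k\ne k^*$, the integer parts of $\sqrt{n_k}$ and of the coordinates of $\sqrt n\,\bar\mu_k$.

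### 6.2 Lemmas

The first two lemmas are deterministic.

**Lemma 7** *If a set $\mathcal Y$ of labelings meets $N$ cells, and $\max_k|\bar\mu_k|\le R$ on $\mathcal Y$, then $\Delta\le\log N-\log P(\mathcal Y)+C(R)$.*

**Lemma 8** *For all data and all $0<\rho_1<\rho_2$, with $C$ depending only on $K$ and $M$,*
$$\sum_y\ \sup_{\alpha,\ \rho_1\le\|\beta\|\le\rho_2}Q_{\alpha,\beta}(y)\le Cn^{D-1}(\log n)\log(4\rho_2/\rho_1).$$

Lemma 7 is a covering argument in the spirit of Chatterjee and Dembo (2016). The sum in Lemma 8 is a Shtarkov (1987) sum. Regret bounds of order $D\log n$ for logistic regression with arbitrary inputs are known (Qian et al., 2024), but we need the exponent $D-1$.

For a distribution $\nu$ with finite second moment, let
$$L_\nu(\theta)=-\int\log\{(2\pi)^{M/2}p(x|\theta)\}\,d\nu(x).$$
Let $W_2$ denote the quadratic Wasserstein distance.

**Lemma 9** *The function $L_{p_0}$ attains its minimum. Suppose all its minimizers are proper. Then they form a compact set, and for each neighborhood $U$ of this set there is $c>0$ such that $\inf_{\theta\notin U}L_\nu(\theta)\ge\inf_\theta L_\nu(\theta)+c$ whenever $W_2(\nu,p_0)\le c$.*

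**Lemma 10** *Assume (i). Every proper parameter is the center of a closed ball $U$ of proper parameters with the following property. If $\theta,\theta'$ are independent draws from the posterior conditioned on $U$, then $E|\theta-\theta'|^2\le Cn^{-1/2}$, where the expectation includes the data.*

Lemma 10 assumes no curvature of $L_{p_0}$. The idea that random fluctuations remove a degeneracy comes from the theory of disordered systems (Aizenman and Wehr, 1990).

**Lemma 11** *Assume (i). If $L_{p_0}$ is minimized by a mixture $p_*$ with exactly $K_0<K$ distinct components, then*
$$F\ge-\sum_i\log p_*(x_i)+\Big\{\frac{K_0(M+1)-1}2+(K-K_0)\min\Big(\frac{\phi_0}2,\frac M4\Big)\Big\}\log n-O_p(\log\log n).$$

Its proof combines the gradient condition of Lindsay (1983), the identifiability argument of Chen (1995), and a prior volume calculation like that of Rousseau and Mengersen (2011).

The remaining lemmas serve the lower bounds.

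**Lemma 12** *Suppose that every $\theta\in\Theta_n$ with $\Lambda(\theta)\ge\Lambda^*-cn$ has all weights at least $c$. Suppose also that $\theta_1,\dots,\theta_N\in\Theta_n$ have mutual distances at least $cn^{-1/2}$ and satisfy*
$$\Lambda(\theta_j)\ge\Lambda^*-C,\qquad\Lambda(\theta_j+h)+\Lambda(\theta_j-h)\ge2\Lambda(\theta_j)-C$$
*for all parameter increments $|h|\le n^{-1/2}$. Then $\Delta\ge\log N-C'$, where $C'$ depends only on $c$, $C$, the model and the prior.*

**Lemma 13** *Under the assumptions of Theorem 3(c), every minimizer of $L_{p_0}$ has positive weights and affinely independent means.*

The last lemma constructs data with a prescribed likelihood. It needs some notation.

Fix distinct points $m_1^*,\dots,m_K^*$ and a set $\mathcal E$ of pairs $e=(j,k)$. For each pair, assume that $\omega_e=m_j^*-m_k^*$ is a unit vector, and that the midpoint of the pair is strictly closer to $m_j^*$ than to any $m_l^*$ with $l\ne j,k$. Let $T_e$ be the open set of $v\in\omega_e^\perp$ such that the midpoint plus $v$ has the same property.

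Choose $q_k=1/K+O(1/n)$ with $nq_k$ integers and $\sum_kq_k=1$. Put $\tilde q_k=q_k+\xi_0/n$. Write $\mu_k=\sqrt n\,m_k$, and define
$$\ell_k(u)=-\frac{|u-m_k|^2}2+\frac{\log a_k}n,$$
$$V_k=\frac{\tilde q_k}2|m_k-m_k^*|^2+\frac1n\Big(q_k\log\frac{q_k}{a_k}-q_k+a_k\Big)\ge0.$$

Let $o_e$ be the point between $m_j^*$ and $m_k^*$ at which $\ell_j=\ell_k$ when $(a,m)=(q,m^*)$. It tends to the midpoint as $n\to\infty$. For $m$ near $m^*$, put $b_e=(m_j-m_k)\cdot\omega_e$, and define an affine function $z_e(v)=z_e^0+z_e'\cdot v$ on $\omega_e^\perp$ by
$$(\ell_j-\ell_k)(o_e+v-s\omega_e)=b_e\{z_e(v)-s\}.\tag{5}$$
Thus $z_e=(z_e^0,z_e')\in R^M$ describes the boundary between components $j$ and $k$.

A quadratic form in $z$ is *admissible* for $e$ if it is a positive multiple of the average of $z(v)^2$ over a nonempty bounded open subset of $T_e$.

**Lemma 14** *Fix an admissible form for each $e$, a degree bound and a coefficient bound. There are $\eta_0,c_1,C_1>0$ with the following property. Let $P_e$ be polynomials obeying these bounds, without constant or linear terms, whose quadratic parts are within $c_1$ of the fixed forms. For $n^{-1/2}\le\eta\le\eta_0$, put*
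$$W=\sum_{e\in\mathcal E}b_eP_e(z_e)-\sum_kV_k,\qquad\mathcal N=\{\theta\in\Theta_n:|m-m^*|\le C_1\sqrt\eta\}.$$
*Suppose that $N$ parameters $\theta=(a,\mu)\in\mathcal N$ have mutual distances at least $cn^{-1/2}$ and satisfy*
$$|m-m^*|\le c_1\eta,\qquad W\ge\max_{\mathcal N}W-Cn^{-2}.$$
*Then some data set with $|x_i|=O(\sqrt n)$ has $\Delta\ge\log N-O(1)$.*

### 6.3 Upper Bounds

**Proof of Theorem 4(a).** We have $|\bar\mu_k|\le R$ for every labeling, so only $O(n^{D/2})$ cells occur. Apply Lemma 7 to the set of all labelings. ∎

**Proof of Theorem 3(a).** We distinguish two cases.

(I) *Some minimizer of $L_{p_0}$ is not proper.* By eq.(2) and Lemma 11,
$$\Delta\le(K-K_0)\{\bar\phi-\min(\phi_0/2,M/4)\}\log n+O_p(\log\log n).\tag{6}$$
The term in braces is at most $M/4$ if $\phi_0\le M/2$, and equals $\bar\phi-M/4$ otherwise. This gives the claim.

(II) *All minimizers are proper.* Cover them by the interiors of finitely many balls from Lemma 10. The empirical distribution $\nu_n$ converges to $p_0$ in $W_2$ almost surely. By Lemma 9, $L_{\nu_n}$ eventually exceeds its infimum by $c$ outside these balls. On a small fixed ball around a minimizer, it exceeds its infimum by at most $c/2$. Hence the posterior mass outside the balls tends to zero.

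One of the balls therefore has posterior mass bounded below. Apply Lemma 10 and Markov's inequality to all the balls. With probability at least $1-\epsilon$, some ball $B$ of radius $C_\epsilon n^{-1/4}$, centered in a fixed compact set of proper parameters, has posterior mass at least $c$.

By Chebyshev's inequality, for every $y$ the event
$$|a_k-n_k/n|\le Cn^{-1/2},\qquad|\mu_k-\bar\mu_k|\le CN_k^{-1/2}\qquad(1\le k\le K)$$
has $r_y$-probability at least $1-c/2$ when $C$ is large. So the labelings whose statistics $(n_k/n,\bar\mu_k)$ lie within $O(n^{-1/4})$ of the center of $B$ have posterior mass at least $c/2$. They meet $O(n^{D/4})$ cells. Lemma 7 gives $\Delta\le\frac D4\log n+O_p(1)$. ∎

**Proof of Theorem 5(a).** The weighted mean $\bar\mu=\sum_kN_k\bar\mu_k/\sum_kN_k$ does not depend on $y$. Put
$$B(y)=\sum_kN_k|\bar\mu_k-\bar\mu|^2,\qquad B^*=\max_yB(y).$$
By eq.(4), $\log P(y)=\text{const}+B(y)/2+O(n)$. There are $K^n$ labelings, so $\mathcal Y=\{y:B(y)\ge B^*-C_2n\}$ has posterior mass at least $1/2$ for a suitable $C_2$. The slope $\beta$ of $Q_{r_y}$ satisfies
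$$c\|\beta\|^2\le B(y)\le Cn\|\beta\|^2.$$

If $B^*\ge2C_2n$, then $c\sqrt{B^*/n}\le\|\beta\|\le C\sqrt{B^*}$ on $\mathcal Y$.

If $B^*<2C_2n$, then $\|\beta\|\le C\sqrt n$. Labelings with a singleton class show that $|x_i/(1+\xi_0)-\bar\mu|^2\le B^*$, so the data have diameter $O(\sqrt n)$. When $\|\beta\|<n^{-2}$, replace $\beta$ by a slope of norm $n^{-2}$, and adjust $\alpha$ to keep each $\alpha_k+\beta_k\cdot x_1$ fixed. Each score changes by $O(n^{-3/2})$, so $Q_{\alpha,\beta}(y)$ changes by a bounded factor.

In both cases, $\|\beta\|$ lies in an interval $[\rho_1,\rho_2]$ with $\log(\rho_2/\rho_1)=O(\log n)$. Summing the second inequality of Lemma 1 over $\mathcal Y$ and using Lemma 8, we get
$$\tfrac12\le Ce^{-\Delta}n^{D-1}(\log n)^2.\qquad∎$$

### 6.4 Lower Bounds

We use two standard facts. First, the empirical means of a family that is Lipschitz in a bounded finite-dimensional parameter, with square-integrable envelope and Lipschitz constant, are uniformly within $O_p(n^{-1/2})$ of their expectations (van der Vaart, 1998, Example 19.7).

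Second, the rotation orbit of $K-1$ linearly independent vectors in $R^{M'}$ has dimension
$$d(M')=(K-1)(M'-K/2).$$
Hence, for $0<s\le t\le1$, rotations within $t$ of the identity move an affinely independent $K$-tuple to at least $c(t/s)^{d(M')}$ positions at mutual distances at least $cs$. The constant is uniform over compact sets of such tuples.

**Proof of Theorem 3(b).** Let $\bar x$ be the sample mean, and put $\delta_k=\mu_k-\bar x$. Then $p(x_i|\theta)=g(x_i|\bar x)(1+u_i)$, where
$$u_i=\sum_ka_k\big\{e^{\delta_k\cdot(x_i-\bar x)-|\delta_k|^2/2}-1\big\}.$$
We have $\sum_iu_i=n\sum_ka_k\psi_n(\delta_k)$, where $\psi_n(\delta)=n^{-1}\sum_ie^{\delta\cdot(x_i-\bar x)-|\delta|^2/2}-1$. Its limit is
$$\psi(\delta)=e^{-|\delta|^2/2}\prod_{l=1}^M\frac{\sinh(\sqrt3\,\delta^{(l)})}{\sqrt3\,\delta^{(l)}}-1.$$

The function $\log(\sinh t/t)$ is smaller than $t^2/6$ for $t\ne0$, and equals $t^2/6-t^4/180+O(t^6)$. Thus $-C|\delta|^4\le\psi(\delta)\le-c|\delta|^4$ on bounded sets. The difference $\psi_n-\psi$ and its gradient vanish at zero, and its Hessian is uniformly $O_p(n^{-1/2})$. So, on bounded sets,
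$$|\psi_n(\delta)-\psi(\delta)|\le O_p(n^{-1/2})|\delta|^2.$$

Projecting the means onto the cube does not decrease the likelihood. Using $\log(1+u)\le u$, we obtain
$$\sup_\theta\sum_i\log\frac{p(x_i|\theta)}{g(x_i|\bar x)}\le\sup_{t\ge0}\{O_p(\sqrt n)t^2-cnt^4\}=O_p(1).\tag{7}$$

Now consider the parameters with all $a_k\ge1/(2K)$, with $|\delta_k|\le n^{-1/4}$ for $k<K$, and with $|\sum_ka_k\delta_k|\le n^{-1/2}$. They have prior mass at least $cn^{-M/2-(K-1)M/4}$. On this set, $u_i=O(n^{-1/2})$ and $\sum_iu_i=O_p(1)$ uniformly. Since $\log(1+u)\ge u-u^2$ for small $u$,
$$F\le-\sum_i\log g(x_i|\bar x)+\Big\{\frac M2+\frac{(K-1)M}4\Big\}\log n+O_p(1).$$
Combine this with eqs.(3) and (7). ∎

**Proof of Theorems 3(c) and 4(b).** The claims are trivial for $M=1$, so let $M\ge2$. Take $p_0=N(0,(1+\delta)I)$.

By Lemmas 9 and 13, there is a compact rotation-invariant set $U$ of parameters with positive weights and affinely independent means such that $\Lambda<\Lambda^*-cn$ outside $U$. This holds whenever the empirical distribution is close enough to $p_0$ in $W_2$. Let $\hat\theta\in U$ maximize $\Lambda$.

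For independent data, the expectation of $\Lambda$ is rotation invariant. Hence the second derivatives of $\Lambda$ along rotations are $O_p(\sqrt n)$, uniformly on $U$. The first derivatives vanish at $\hat\theta$. Therefore $\Lambda(O\hat\theta)\ge\Lambda^*-O_p(1)$ for all rotations $O$ within $n^{-1/4}$ of the identity. The full Hessian is $O_p(n)$ near $U$. Lemma 12 applies with $N\ge cn^{d(M)/4}$ and proves Theorem 3(c).

For bounded data, approximate $p_0$ in $W_2$ by a fixed finite mixture of uniform distributions on spheres centered at the origin. Divide the $n$ points among the spheres in proportion to the weights, up to rounding.

Bondarenko et al. (2013) proved that for every $N'\ge C_Mt^{M-1}$ there are $N'$ points on the sphere whose average integrates all polynomials of degree at most $t$ exactly. Use such points on each sphere, with $t\ge cn^{1/(M-1)}$. The empirical distribution then converges to the chosen mixture in $W_2$.

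By Jackson's theorem, a function with bounded derivatives up to order $M$ is within $O(t^{-M})$ of a polynomial of degree $t$ on the sphere. Apply this to $\log p(\cdot|\theta)$. On $U$, the function $\Lambda$ is then within $O(nt^{-M})=O(1)$ of a rotation-invariant function. So $\Lambda\ge\Lambda^*-C$ on the whole orbit of $\hat\theta$. The Hessian is $O(n)$ near $U$, and Lemma 12 applies with $N\ge cn^{d(M)/2}$. ∎

**Proof of Theorem 5(b).** Let $\mathcal E$ consist of $\lfloor K/2\rfloor$ disjoint pairs. Place the pairs, and the unpaired point if $K$ is odd, so far apart that each $T_e$ contains the centered ball of radius $\sqrt{M+1}/2$. We construct polynomials for which every nearby boundary is almost optimal.

Fix $e=(j,k)$, and put
$$w=\big(m_j-m_k,\ (\ell_j-\ell_k)(o_e)\big)=b_e(\omega_e+z_e',\ z_e^0).$$
For small $\sigma=(S,t)\in R^M\times R$, define
$$\Phi(\sigma)=\max\{\sigma\cdot w-V_j-V_k\},$$
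where the maximum is over $m_j,m_k\in R^M$ and $a_j,a_k>0$. It is attained at
$$a_j=q_j+t,\qquad m_j-o_e=\frac{\tilde q_j(m_j^*-o_e)+S}{\tilde q_j+t},\tag{8}$$
together with the same formulas for $k$ with $-\sigma$ in place of $\sigma$. The gradient $\nabla\Phi(\sigma)$ is the value of $w$ at this point. In particular, $\Phi(0)=0$ and $\nabla\Phi(0)=(\omega_e,0)$.

Put $\kappa=1/K$. As $n\to\infty$, the function $\Phi$ converges near zero, with all derivatives, to
$$\frac{\kappa}{\kappa^2-t^2}\Big\{\Big|S+\frac{\kappa\omega_e}2\Big|^2+\frac{t^2}4-\frac{\kappa^2}4\Big\}.$$
The zero set of this limit is part of an ellipsoid, so its normal map is a local diffeomorphism. By the implicit function theorem, for $z$ in a fixed neighborhood of zero there is a smooth $\sigma(z)$ such that $\sigma(0)=0$, $\Phi(\sigma(z))=0$, and $\nabla\Phi(\sigma(z))$ is a positive multiple of $(\omega_e+z',z^0)$.

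Set $\Psi_e(z)=\sigma(z)\cdot(\omega_e+z',z^0)$. Then $\Psi_e(0)=0$. Also $\nabla\Psi_e(0)=0$, because the derivative of $\sigma$ at zero is orthogonal to $\nabla\Phi(0)$. The function $\Psi_e$ converges with all derivatives to the corresponding support function of the ellipsoid,
$$\frac\kappa2\Big\{\sqrt{1+|z'|^2+4(z^0)^2}-1\Big\}.$$
The quadratic part of this limit is $\kappa$ times the average of $z(v)^2$ over the ball of radius $\sqrt{M+1}/2$. It is therefore admissible.

The definition of $\Phi$ gives
$$b_e\Psi_e(z_e)-V_j-V_k=\sigma(z_e)\cdot w-V_j-V_k\le\Phi(\sigma(z_e))=0.$$
For every small $z$, the point (8) with $\sigma=\sigma(z)$ has $z_e=z$ and attains equality. It also has $a_j+a_k=q_j+q_k$, so the choices for different pairs can be made independently. We put any unpaired component at $(q_k,m_k^*)$.

We may assume $\epsilon\le1/2$. Take $\eta=n^{-\epsilon}$, and let $P_e$ be the Taylor polynomial of $\Psi_e$ of degree $\lceil4/\epsilon\rceil$. On $\mathcal N$ we have $|z_e|\le C\sqrt\eta$, so $|P_e-\Psi_e|\le Cn^{-2}$. Thus $W\le Cn^{-2}$ on $\mathcal N$, and $W\ge-Cn^{-2}$ at the equality points in $\mathcal N$.

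Let each $z_e$ run over a grid of spacing $1/n$ in a ball of radius $c\eta$. Since
$$|z_e(\theta)-z_e(\theta')|\le Cn^{-1/2}|\theta-\theta'|,$$
the resulting equality points have mutual distances at least $cn^{-1/2}$. Lemma 14 applies with $N\ge c(\eta n)^{\lfloor K/2\rfloor M}$. ∎

**Proof of Theorem 5(c).** Let the $m_k^*$ form a regular simplex with unit edges in a subspace $\mathcal H$ of dimension $K-1$. Let $\mathcal E$ contain all pairs. Decompose $z'=z_{\mathcal H}'+\zeta$ with $\zeta\in\mathcal H^\perp$, and take
$$P_e(z)=\epsilon_1\{(z^0)^2+\epsilon_0|z_{\mathcal H}'|^2\}+\frac{|\zeta|^2}{2K^2}+A\{\tau^2-(|\zeta|^2-\tau)^2\}.$$
The set $T_e$ is invariant under translations by $\mathcal H^\perp$. Averaging over a product of two balls shows that the first two terms form an admissible form, for a small fixed $\epsilon_0$ and any $\epsilon_1>0$. We choose the other constants in this order: $\epsilon_1$ small, $A$ large, $\eta$ small, and $\tau$ small with $A\tau\le1$.

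Let $\delta_k$ be the $\mathcal H^\perp$-component of $m_k$, and let $\bar\delta$ be the average of the $\delta_k$. Then $\zeta_e=(\delta_j-\delta_k)/b_e$. Put
$$h^2=|\bar\delta|^2+\sum_k|m_k-m_k^*-\delta_k|^2,\qquad s=\max_e|\zeta_e|^2.$$
As $n\to\infty$, $W$ converges uniformly on $\mathcal N$ to a function $W_\infty(m)$. In this limit, $b_e=1+O(h)$, $|z_{\mathcal H}'|=O(h)$ and $z^0=O(h+s)$.

The identity $\sum_{j<k}|\delta_j-\delta_k|^2=K\sum_k|\delta_k-\bar\delta|^2$ cancels the quadratic terms in $\delta_k-\bar\delta$ that come from $\sum_kV_k$. This leaves
$$\begin{aligned}W_\infty-|\mathcal E|A\tau^2&\le-\frac{h^2}{2K}+C\epsilon_1(h^2+s^2)+Chs+CA\tau^2h-\frac A2\sum_e(|\zeta_e|^2-\tau)^2\\&\le-ch^2+C\tau^2-\frac A4\sum_e(|\zeta_e|^2-\tau)^2,\end{aligned}$$
where $c$ and $C$ do not depend on $A$ or $\tau$.

The left side is zero when $h=0$ and the $\delta_k$ form a centered regular simplex with squared edge length $\tau$. Such a simplex exists because $\dim\mathcal H^\perp\ge K-1$. For large $n$, a maximizer of $W$ on $\mathcal N$ therefore satisfies
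$$h\le C\tau,\qquad\big||\zeta_e|^2-\tau\big|\le C\tau/\sqrt A.$$

Its $\delta_k$ are thus close to a regular simplex, and are affinely independent uniformly in $n$. Also $|m-m^*|\le C\sqrt\tau\le c_1\eta$. Rotations of $\mathcal H^\perp$ preserve $W$ exactly. They produce at least $cn^{d(M-K+1)}$ maximizers whose values of $m$ are $c/n$ apart. Since $d(M-K+1)=(K-1)(M+1-3K/2)$, Lemma 14 completes the proof. ∎

## 7. Discussion

### 7.1 Comparison to the Realizable Case

Suppose that the truth is a mixture with $K_0<K$ components and that $\phi_0\le M/2$. Then eq.(6) bounds the coefficient of $\Delta$ by $(K-K_0)\phi_0/2$. This supports the conclusion of Watanabe and Watanabe (2006) in their setting.

Theorem 3(c) shows that the conclusion is not stable. Take $K=2$, $\phi_0=1$ and $M\ge2$. The coefficient is at most $1/2$ for $p_0=N(0,I)$, but at least $(M-1)/4$ for $p_0=N(0,(1+\delta)I)$ with any sufficiently small fixed $\delta>0$.

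### 7.2 Origin of the Three Constants

Along a direction in which the likelihood is flat, the variational posterior has width $n^{-1/2}$. For independent data, sampling noise limits the true posterior to width $n^{-1/4}$. Bounded data can remove this noise and allow width of order one. Data of size $\sqrt n$ allow width of order $\sqrt n$. Theorem 5(a) shows that still larger data cannot raise the leading constant as $M\to\infty$.

For large $M$, the worst error on arbitrary data is about $2(K-1)/K$ times the BIC penalty. For $K\ge3$, it exceeds that penalty.

### 7.3 Remaining Cases

Our bounds do not in general give the exact value of $\gamma_{\rm bdd}$, of $\gamma_{\rm all}$ for $K\ge3$, or of $\gamma_{\rm iid}$ for $\phi_0<(2M+1)/4$. In these cases they give the leading term in $M$ for fixed $K$. The limit in $n$ is always taken first. Unknown covariance matrices are not treated.

## 8. Conclusion

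We bounded the error of variational Bayesian learning for unit-covariance Gaussian mixtures with conjugate priors, without assuming that the model is correct. The worst coefficient of $\log n$ is determined exactly under condition (i) when $\phi_0\ge(2M+1)/4$, and for arbitrary data when $K=2$. For fixed $K$ and large $M$, the three conditions on the data give coefficients asymptotic to $1/4$, $1/2$ and $1$ times $(K-1)M$.

## Appendix A.

### Proof of Lemma 1

The Kullback information defining $\Delta$ equals
$$\sum_yQ(y)\Big\{\log\frac{Q(y)}{P(y)}+\mathrm{KL}(r\|r_y)\Big\}.$$
For fixed $r$, it is minimized by $Q_r(y)=P(y)e^{-\mathrm{KL}(r\|r_y)}/Z_r$, where $Z_r$ is the normalizing sum. The minimum is $-\log Z_r\ge\Delta$. Taking $r=r_y$ gives $P(y)=Z_{r_y}Q_{r_y}(y)$. ∎

### Proof of Lemma 7

Let $y,y'\in\mathcal Y$ lie in one cell. For $k\ne k^*$, both $N_k-N_k'$ and $N_k\bar\mu_k-N_k'\bar\mu_k'$ are $O(\sqrt n)$. The sums of $N_k$ and of $N_k\bar\mu_k$ over all $k$ are fixed, so the same holds for $k^*$. Since $n_{k^*}\ge n/K$, we get for every $k$
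$$|\sqrt{n_k}-\sqrt{n_k'}|\le C,\qquad|\bar\mu_k-\bar\mu_k'|\le Cn^{-1/2}.$$

The normal factors of $r_y$ and $r_{y'}$ therefore have bounded Kullback information. The Dirichlet parameters have equal sums, so their Kullback information is a sum of first-order Taylor remainders of $\log\Gamma$. Because $(\log\Gamma)''(t)\le C/(1+t)$ for $t\ge\phi_0$, this sum is at most
$$C\sum_k\frac{(n_k-n_k')^2}{1+\min(n_k,n_k')}\le C.$$

Some cell contains a part of $\mathcal Y$ of mass at least $P(\mathcal Y)/N$. Apply the first inequality of Lemma 1 with $r=r_y$ for a labeling $y$ in that part. ∎

### Proof of Lemma 8

We use the Gumbel representation of a discrete distribution (see Hazan and Jaakkola, 2012). Let $G_{ik}$ be independent standard Gumbel variables. The labeling
$$y_i=\arg\max_k(\alpha_k+\beta_k\cdot x_i+G_{ik})$$
has law $Q_{\alpha,\beta}$. In any such maximum, the maximizing index is independent of the maximum value.

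Let $H_\rho(y)$ be the probability that $y$ arises in this way, without ties, for *some* $(\alpha,\beta)$ with $\|\beta\|=\rho$. The set $\|\beta\|=\rho$ lies in $2(K-1)M$ affine spaces of dimension $D-1$. In each of them, the labeling is determined by the signs of $O(n)$ affine functions, so it takes $O(n^{D-1})$ values. Hence
$$\sum_yH_\rho(y)\le Cn^{D-1}.\tag{9}$$

*Varying an intercept.* Let $\pi_{ik}$ be the class probabilities under $Q_{\alpha,\beta}$, and put $s=\sum_{i,k}\pi_{ik}(1-\pi_{ik})$. We claim that
$$H_{\|\beta\|}(y)\ge c\sqrt{1+s}\ Q_{\alpha,\beta}(y).\tag{10}$$
Since $H_{\|\beta\|}\ge Q_{\alpha,\beta}$, we may assume $s\ge1$. Choose $k$ with $s_k=\sum_i\pi_{ik}(1-\pi_{ik})\ge s/K$, and add $t$ to the score of class $k$.

Datum $i$ gets label $k$ exactly when $t$ exceeds a random threshold, whose distribution function is $\pi_{ik}(t)$. These thresholds are independent of each other and of the best labels among the other classes. The probability of $y$ is $Q(t)=\varrho A(t)B(t)$, where $\varrho$ does not depend on $t$ and
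$$A=\prod_{y_i=k}\pi_{ik},\qquad B=\prod_{y_i\ne k}(1-\pi_{ik}).$$

Here $A$ is the distribution function of the largest threshold with $y_i=k$, and $B$ is the survival function of the smallest threshold with $y_i\ne k$. So the probability that $y$ arises for some $t$ is at least $\varrho\int A'B\,dt$, and at least $\varrho\int A|B'|\,dt$. Since $A'/A+|B'|/B\ge s_k(t)$,
$$H_{\|\beta\|}(y)\ge\frac12\int Q(t)s_k(t)\,dt.$$

We have $(\log Q)''=-s_k(t)$, and $e^{-1}\le s_k(t)/s_k(0)\le e$ for $|t|\le1$. On a side of zero where the linear term of $\log Q$ is nonnegative, it follows that $Q(t)\ge cQ(0)$ for $|t|\le s^{-1/2}$. This proves eq.(10).

*Varying the scale.* Replace $(\alpha,\beta)$ by $(1+r)(\alpha,\beta)$ with $|r|\le1/\log n$. Write $s(r)$ for the new value of $s$, and $f(r)$ for the log probability of $y$. Let $k_i$ be a class with the largest original score at $x_i$, and let $d_{ik}\ge0$ be the amount by which class $k$ falls short of it.

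Up to factors depending on $K$, $s(r)$ equals $\sum_i\sum_{k\ne k_i}e^{-(1+r)d_{ik}}$. Moreover,
$$|f''(r)|\le\sum_i\sum_{k\ne k_i}d_{ik}^2e^{-(1+r)d_{ik}}.$$
In both sums, the terms with $d_{ik}>4\log n$ contribute $O(1)$, and the others vary with $r$ by bounded factors. Hence
$$1+s(r)\ge c(1+s),\qquad|f''(r)|\le C(1+s)(\log n)^2.$$

It follows that $f(r)\ge f(0)-C$ on a one-sided interval of length $1/(\sqrt{1+s}\,\log n)$. Integrating eq.(10) over this interval gives
$$Q_{\alpha,\beta}(y)\le C\log n\int_{\rho_1/2}^{2\rho_2}H_\rho(y)\frac{d\rho}\rho.$$
Take the supremum, sum over $y$, and use eq.(9). ∎

### Proof of Lemma 9

The function $f(x)=-\log\{(2\pi)^{M/2}p(x|\theta)\}$ is nonnegative, and its Hessian is at most $I$. Hence $0\le f(x-\nabla f(x))\le f(x)-|\nabla f(x)|^2/2$. So $\sqrt f$ is $2^{-1/2}$-Lipschitz, and
$$\sup_\theta\big|\sqrt{L_\nu(\theta)}-\sqrt{L_{p_0}(\theta)}\big|\le W_2(\nu,p_0)/\sqrt2.\tag{11}$$

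Take a minimizing sequence for $L_{p_0}$. Along a subsequence, the weights converge and each mean either converges or tends to infinity. By Fatou's lemma, the limit with the escaping components deleted has loss at most $\inf L_{p_0}$. In particular, some component of positive weight remains.

Move any escaping means to the mean of that component. This gives a minimizer, which is not proper if some mean escaped. If all minimizers are proper, every minimizing sequence therefore has a subsequence converging to a minimizer. This proves compactness and the claimed gap for $\nu=p_0$. Eq.(11) extends the gap to nearby $\nu$. ∎

### Proof of Lemma 10

Write $p_x(\theta)=p(x|\theta)$. Suppose that, at the given parameter, the derivative of $\log p_x$ in a direction $(\dot a,\dot\mu)$ equals a constant $t$ on the support of $p_0$. Linear independence gives $\dot\mu=0$ and $\dot a=ta$. Since $\sum_k\dot a_k=0$, the direction is zero.

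Hence there are points $u_0,\dots,u_J$ in the support such that $\theta\mapsto(p_{u_j}/p_{u_0})_{j=1}^J$ has an injective differential. Choose $U$ so that this map is bi-Lipschitz on $U$.

Let $\langle\cdot\rangle$ denote the posterior average conditioned on $U$. For functions of $(\theta,\theta')$, it denotes the average over two independent draws. Put $v=\langle|\theta-\theta'|^2\rangle$. For points $x,w,x',w'$ in a fixed bounded set, define
$$T(x,w,x',w')=\log\frac{\langle p_xp_{x'}\rangle\langle p_wp_{w'}\rangle}{\langle p_xp_{w'}\rangle\langle p_wp_{x'}\rangle}.$$
With $d_{xw}=p_x(\theta)p_w(\theta')-p_w(\theta)p_x(\theta')$, expansion gives
$$e^T-1=\frac{\langle d_{xw}d_{x'w'}\rangle}{2\langle p_xp_{w'}\rangle\langle p_wp_{x'}\rangle}.$$

All densities here are bounded above and away from zero. Both $d_{xw}$ and its derivatives in $x,w$ are $O(|\theta-\theta'|)$. So moving the four points by at most $\eta$ changes $T$ by at most $C\eta v$. The bi-Lipschitz property gives $\sum_jT(u_j,u_0,u_j,u_0)\ge cv$.

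Let $A_j$ be a sufficiently small fixed ball around $u_j$. Let $T_j$ be the average of $T$ when $x,x'$ are drawn from $p_0$ conditioned on $A_j$, and $w,w'$ from $p_0$ conditioned on $A_0$, all independently. Then $\sum_jT_j\ge cv/2$ for every data set. It remains to show that $E[T_j]=O(n^{-1/2})$.

Fix $x,w$, and regard $h=\log(\langle p_x\rangle/\langle p_w\rangle)$ as a function of the data. It is bounded and symmetric, and
$$T=h(X^n,x')-h(X^n,w').$$
By symmetry,
$$E[h(X^n,x')]=E\Big[h(X^{n+1})\frac{\#\{i\le n+1:x_i\in A_j\}}{(n+1)p_0(A_j)}\Big]=E[h(X^{n+1})]+O(n^{-1/2}),$$
because the fraction has mean one and variance $O(1/n)$. The same holds for $w'$. Subtracting completes the proof. ∎

### Proof of Lemma 11

Write $p_*=\sum_{j\le K_0}a_j^*g(\cdot|\mu_j^*)$ and $R_\theta=p(\cdot|\theta)/p_*$. Expectations are under $p_0$.

*The gradient condition.* Since $K_0<K$, the density $(1-t)p_*+tg(\cdot|\mu)$ belongs to the model. Optimality of $p_*$ and monotone convergence of the difference quotient as $t\downarrow0$ give $E[g(x|\mu)/p_*(x)]\le1$. Hence
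$$ER_\theta\le1,\qquad E\sqrt{R_\theta}\le1-h(\theta)^2/2,\qquad\text{where }h(\theta)^2=E(\sqrt{R_\theta}-1)^2.\tag{12}$$
It also follows that $Ee^{\mu\cdot x-C|x|}\le e^{|\mu|^2/2}$ for all $\mu$. Taking $\mu$ along the coordinate axes shows that $\max_i|x_i|\le C\sqrt{\log n}$ with probability tending to one.

*Identifiability.* Take small disjoint balls around the $\mu_j^*$. Let $I_j$ index the means in the $j$th ball, and let $I_0$ index the others. For $k\in I_j$, put $\delta_k=\mu_k-\mu_j^*$. Define
$$d(\theta)=\sum_{I_0}a_k+\sum_{j\ge1}\Big\{\Big|\sum_{I_j}a_k-a_j^*\Big|+\Big|\sum_{I_j}a_k\delta_k\Big|+\sum_{I_j}a_k|\delta_k|^2\Big\}.$$
We claim that $d\le Ch$.

Otherwise $h/d\to0$ along a sequence. Pass to a subsequence on which the index sets are constant and each mean converges or escapes. Move to $I_0$ each index in $I_j$ whose mean does not tend to $\mu_j^*$. This decreases $d$ by at most a constant factor. Since $|p-p_*|\le C|\sqrt{R_\theta}-1|$, a further subsequence has $(p-p_*)/d\to0$ almost everywhere under $p_0$.

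By Taylor's theorem, along a subsequence $(p-p_*)/d$ converges pointwise to
$$\sum_j\big\{A_j+B_j\cdot\nabla_\mu+\tfrac12\mathrm{tr}(C_j\nabla_\mu^2)\big\}g(x|\mu_j^*)+\sum_{I_0}w_kg(x|\lim\mu_k),$$
where escaping components contribute zero. Here $w_k\ge0$, each $C_j$ is positive semidefinite, and
$$\sum_kw_k+\sum_j(|A_j|+|B_j|+\mathrm{tr}\,C_j)=1,\qquad\sum_kw_k+\sum_jA_j=0.$$
Linear independence forces all coefficients to vanish, except possibly the $w_k$ of escaping components. The second equation makes those vanish too. This contradicts the first equation and proves the claim.

*Prior mass.* Let $h\le\epsilon$ with $\epsilon$ small. Each $I_j$ with $j\ge1$ then contains a component of weight at least $a_j^*/(2K)$. Given the other components, the parameters of these $K_0$ components lie in a set of volume $O(\epsilon^{K_0(M+1)-1})$, on which their prior factors are bounded.

Each of the other components satisfies $a_k\rho(\mu_k)\le C\epsilon$, where $\rho(\mu)=\min\{1,\min_j|\mu-\mu_j^*|^2\}$. It contributes a factor of at most
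$$C\int\min\{1,\epsilon/\rho(\mu)\}^{\phi_0}e^{-\xi_0|\mu|^2/2}d\mu\le C\epsilon^{\min(\phi_0,M/2)}\log(1/\epsilon).$$
Therefore
$$\varphi(h\le\epsilon)\le C\epsilon^{K_0(M+1)-1+(K-K_0)\min(\phi_0,M/2)}\{\log(1/\epsilon)\}^K.\tag{13}$$

*The evidence.* Put $\mathcal L(\theta)=\prod_iR_\theta(x_i)$, $Z=\int\mathcal L\,d\varphi$ and $\epsilon=n^{-1/2}\log n$. By eq.(12),
$$Z=O_p(1),\qquad\int_{h\le\epsilon}\mathcal L\,d\varphi=O_p(\varphi(h\le\epsilon)).$$

Suppose $\max_i|x_i|\le C\sqrt{\log n}$. Then $\mathcal L$ has a maximizer with means in the same ball. Move these means by at most $n^{-2}$, and replace $a$ by $(1-1/n)a+b/n$, where $b$ is any probability vector with all $b_k\ge1/(2K)$. This reduces $\mathcal L$ by at most a constant factor, and the resulting set has prior mass at least $n^{-C}$. Thus $\sup\mathcal L\le n^CZ$.

Using eq.(12) again,
$$\int_{h>\epsilon}\mathcal L\,d\varphi\le(\sup\mathcal L)^{1/2}\int_{h>\epsilon}\mathcal L^{1/2}d\varphi=O_p\big(n^Ce^{-(\log n)^2/2}\big).$$
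This is negligible. Since $F=-\sum_i\log p_*(x_i)-\log Z$, eq.(13) proves the lemma. ∎

### Proof of Lemma 12

If $\Lambda(\bar\theta)\ge\Lambda^*-cn$ in eq.(1), then $\sum_k\log\bar a_k$ is bounded. Otherwise the loss $cn$ outweighs this sum, which is always $O(\log n)$. In both cases,
$$\overline F\ge\lambda_{\rm BIC}\log n-\Lambda^*-O(1).$$

Since $\Lambda(\theta_j-h)\le\Lambda^*$, the assumptions give $\Lambda(\theta_j+h)\ge\Lambda^*-3C$. Integrating over $N$ disjoint balls of radius of order $n^{-1/2}$ yields
$$F\le\lambda_{\rm BIC}\log n-\Lambda^*-\log N+O(1).\qquad∎$$

### Proof of Lemma 13

Minimizing $L_{p_0}$ is equivalent to minimizing $\mathrm{KL}(p_0\|p(\cdot|\theta))$. Put
$$k_\delta=\tfrac12\{\delta-\log(1+\delta)\}=\delta^2/4+O(\delta^3).$$

Suppose the means of positive weight lie in an affine subspace of dimension $K-2$. The projection of the mixture onto the orthogonal complement is a Gaussian with unit covariance. Hence the Kullback information is at least $(M-K+2)k_\delta$.

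For comparison, let the mixing distribution $G$ be uniform on the vertices of a centered regular simplex in $R^{K-1}$, with covariance $\delta I$. Let $G_0=N(0,\delta I)$ on $R^{K-1}$. Let $f$ and $f_0$ be their convolutions with the standard Gaussian $g$ on $R^{K-1}$. The Kullback information of this mixture is $(M-K+1)k_\delta+\mathrm{KL}(f_0\|f)$.

Jensen's inequality gives $f\ge e^{-(K-1)\delta/2}g$. Hence
$$\mathrm{KL}(f_0\|f)\le C\int\frac{(f_0-f)^2}g\,dx=C\iint e^{\mu\cdot\mu'}d(G_0-G)(\mu)\,d(G_0-G)(\mu').$$
This is $O(\delta^3)$, since $G$ and $G_0$ are dilations by $\sqrt\delta$ of fixed distributions with equal moments up to order two. For small $\delta$, the simplex is therefore strictly better than every degenerate configuration. ∎

### Proof of Lemma 14

*Decomposition into functions of one variable.* A nonzero linear functional on homogeneous polynomials of degree $i$ in $z$, evaluated at $z(v)^i$, is a nonzero polynomial in $v$. So the powers $z(v)^i$ with $v\in T_e$ span these polynomials.

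An admissible form lies in the interior of the convex cone generated by the $z(v)^2$. Indeed, a supporting functional would give a nonzero nonnegative polynomial with zero average on an open set.

Choose finitely many $v_l\in T_e$ whose powers span in every required degree. Subtract a small multiple of $\sum_lz(v_l)^2$ from the admissible form, and write the remainder as a finite positive combination of such squares. After enlarging the set of $v_l$, the admissible form is a combination of all the $z(v_l)^2$ with positive coefficients. By linearity, every allowed polynomial can then be written as
$$P_e(z)=\sum_lf_{el}(z(v_l)).$$
Here each $f=f_{el}$ is a polynomial with $f(0)=f'(0)=0$, and $c\le f''\le C$ and $|f'''|\le C$ on a fixed interval $[-s_0,s_0]$.

*The data.* We specify points $u$ and set $x=\sqrt n\,u$, so that $p(x|\theta)=(2\pi)^{-M/2}\sum_ke^{n\ell_k(u)}$.

For each $e=(j,k)$, each $l$, and each $s\in[-\eta,\eta]$ with $nf_{el}'(s)\in\mathbb Z+\frac12$, place one *boundary point* at $o_e+v_l-s\omega_e$. Assign it to $k$ if $s>0$, and to $j$ if $s<0$. There are $O(\eta n)$ boundary points. For fixed $e$ and $l$, their values of $s$ are at least $c/n$ apart.

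For each $k$, add copies of one point $u_k$, so that $nq_k$ points are assigned to $k$ in total and their sum is $n\tilde q_km_k^*$. Then $u_k=m_k^*+O(\eta)$, and there are at least $n/(2K)$ copies.

*Location of the maxima.* At $(a,m)=(q,m^*)$ we have $\Lambda\ge-C\eta n^2$. If some $u_k$ is at distance at least $t$ from every $m_l$, then $\Lambda\le-n^2t^2/(4K)$. For large $C_1$ and small $\eta_0$, every $\theta\in\Theta_n$ with $\Lambda\ge\Lambda^*-n$ therefore lies in $\mathcal N$ after relabeling.

On $\mathcal N$, we have $n^{-1}\log a_k=O(n^{-1}\log n)$. So $\ell_k(u_k)$ exceeds every other $\ell_l(u_k)$ by a positive constant. Likewise, at a boundary point of $(j,k)$, both $\ell_j$ and $\ell_k$ exceed all the others by a positive constant.

Comparison with equal weights at the same means now gives
$$\Lambda\le\Lambda^*+n\log K+\frac n{2K}\log a_k+o(1)$$
on $\mathcal N$. Hence $\Lambda\ge\Lambda^*-n$ forces all weights to be at least a constant.

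*The likelihood on $\mathcal N$.* Subtract from each log density the value $n\ell_k$ of its assigned component. By the choice of the $u_k$, the subtracted terms and the prior term add up to $-n^2\sum_kV_k$ plus a constant. By eq.(5) and the margins just noted,
$$\Lambda=A_n-n^2\sum_kV_k+\sum_{e,l,s}\log\big(1+e^{\,\mathrm{sign}(s)\,nb_e(z_e(v_l)-s)}\big)+o(1),$$
where $A_n$ does not depend on $\theta$.

We have $0\le\log(1+e^t)-t_+\le e^{-|t|}$, and the values of $s$ are $c/n$ apart. So the last sum equals $\sum_{e,l}nb_eh_{el}(z_e(v_l))+O(1)$, where
$$h_{el}(t)=\sum_{s>0}(t-s)_++\sum_{s<0}(s-t)_+.$$

Let $[t]$ denote the nearest integer, and put $\tilde h(t)=\int_0^t[nf'(s)]ds$ for $f=f_{el}$. Then $h_{el}=\tilde h$ on $[-\eta,\eta]$, and $h_{el}\le\tilde h$ on $[-s_0,s_0]$. The substitution $r=nf'(s)$ gives
$$\tilde h(t)-nf(t)=\frac1n\int_0^{nf'(t)}\frac{[r]-r}{f''(s(r))}dr=O(1/n).$$
The last step is an integration by parts: $[r]-r$ has a bounded primitive, and $1/f''$ is bounded and has bounded variation.

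Consequently,
$$\Lambda\le A_n+n^2W+C\quad\text{on }\mathcal N.$$
If $c_1$ is small and $|m-m^*|\le2c_1\eta$, then every $|z_e(v_l)|\le\eta$, and so
$$|\Lambda-A_n-n^2W|\le C.$$

The $N$ given parameters therefore satisfy $\Lambda\ge\Lambda^*-C$, and their weights are bounded below. Near them, the Hessian of $n^2W$ in $(a,\mu)$ is $O(n)$, because $W$ is a smooth function of $\mu_k/\sqrt n$, $a_k/n$ and $n^{-1}\log a_k$ with bounded derivatives. All the assumptions of Lemma 12 hold. ∎

## References

M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130:489–528, 1990.

H. Attias. Inferring parameters and structure of latent variable models by variational Bayes. In *Proceedings of UAI*, 1999.

A. Bondarenko, D. Radchenko, and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Annals of Mathematics*, 178:443–452, 2013.

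S. Chatterjee and A. Dembo. Nonlinear large deviations. *Advances in Mathematics*, 299:396–450, 2016.

J. Chen. Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 23:221–233, 1995.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176:737–755, 2020.

T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In *Proceedings of ICML*, 2012.

B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11:86–94, 1983.

S. Nagayasu and S. Watanabe. Asymptotic behavior of free energy when optimal probability distribution is not unique. arXiv:2012.08338, 2020.

T. M. Pham, D. Le, and N. Ho. Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309, 2026.

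J. Qian, A. Rakhlin, and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv preprint, 2024.

J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B*, 73:689–710, 2011.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

C. Wang and Y. Yang. Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746, 2024.

K. Watanabe and S. Watanabe. Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *Journal of Machine Learning Research*, 7:625–644, 2006.
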